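\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,natbib,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\eps{\varepsilon}
\newcommand\Prob{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\ind{\mathbb{I}}
\newcommand\Fc{\mathcal{F}}
\newcommand\Bb{\mathbb{B}}
\newcommand\Db{\mathbb{D}}
\newcommand\weak{\rightsquigarrow}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks[1]

\begin{document}

\title{A note on the time weights that preserve weak convergence of empirical processes under strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the empirical process of a strictly stationary sequence, indexed by a uniformly bounded class, has a Gaussian limit, and that $\alpha_n=O(n^{-a})$. For every $a>0$, we characterize the bounded weight functions of time to which this convergence always carries over. For $a\ge1/2$, they are the functions with absolutely summable Haar coefficients, and no positive mixing rate, however fast, admits any other. For $a<1/2$, they are given by an explicit weak-type condition, which is necessary already for the $d$-dimensional empirical process. The rate $o(n^{-1/3})$ suffices for Lipschitz weights, and the rate $o(n^{-p/(p+2)})$ suffices for convergence of the sequential process in $L^p$, $1\le p<\infty$. In neither case can $o$ be replaced by $O$.
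\end{abstract}

\section{Introduction}

Let $(X_i)_{i\in\Z}$ be strictly stationary with marginal law $P$, and let $\Fc$ be a countable, uniformly bounded class of measurable functions. Put $Y_i(f)=f(X_i)-Pf$ and write $\|\cdot\|$ for the norm of $\ell^\infty(\Fc)$. The empirical process and its sequential version are
\[
\Db_n=\frac1{\sqrt n}\sum_{i=1}^nY_i,\qquad \Bb_n(s)=\frac1{\sqrt n}\sum_{i=1}^{\ip{ns}}Y_i,\quad s\in[0,1].
\]
The $d$-dimensional empirical process arises when $X_i=\bm U_i$ has a distribution function $C$ with uniform marginals and $\Fc$ consists of the indicators of the orthants $[\bm 0,\bm u]$. By right-continuity, rational $\bm u$ suffice. Our starting point is the assumption that
\begin{equation}\label{eq:D}
\Db_n\weak\Db\quad\text{in }\ell^\infty(\Fc),\qquad \Db\text{ tight, centered and Gaussian},
\end{equation}
with weak convergence as in \cite{VW}. Dependence is measured by
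\[
\alpha_n=\sup\{|\Prob(A\cap B)-\Prob(A)\Prob(B)|:A\in\sigma(X_i,i\le0),\,B\in\sigma(X_i,i\ge n)\}.
\]
The absolute regularity coefficient and the maximal correlation of the same two $\sigma$-fields are denoted by $\beta_n$ and $\rho_n$. Both dominate $\alpha_n$, see \cite{Bra05}.

For independent data, \eqref{eq:D} implies weak convergence of $\Bb_n$ in the supremum norm. \cite{Buc15} proved an Ottaviani-type inequality which makes this step possible if $\alpha_n=O(n^{-a})$ with $a>1$. He applied it to orthants and proposed it as a general tool. \cite{DKMW} recently obtained the implication for general, possibly unbounded classes; in the bounded case their condition is $\sum\alpha_n<\infty$. \cite{VS14} and \cite{SS24} start from moment bounds instead of \eqref{eq:D}. In the other direction, \cite{GV14} constructed real, unbounded sequences with $\beta_n=O(n^{-1/2+\delta})$ which satisfy the central limit theorem but not the invariance principle.

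We ask how far such a transfer can be taken. The process $\Bb_n(s)$ weights the observations by $\ind_{[0,s]}$, whereas trend estimators, tapered statistics and tests against gradual change use other weights. By a \emph{weight} we mean a bounded measurable function $w$ on $[0,1]$, extended by zero to $\R$. Let
\[
\Db_n^w=\frac1{\sqrt n}\sum_{i}w_{n,i}Y_i,\qquad w_{n,i}=n\int_{(i-1)/n}^{i/n}w(s)\,ds.
\]
For indicator weights, this is the smoothed process of \cite{SS24}. If $w$ has bounded variation, or is H\"older continuous of order larger than $1/2$, one may equally use $w(i/n)$. We call $w$ \emph{$a$-admissible} if, for every sequence and every class as above, \eqref{eq:D} and $\alpha_n=O(n^{-a})$ imply
\begin{equation}\label{eq:W}
\Db_n^w\weak\|w\|_2\,\Db\quad\text{in }\ell^\infty(\Fc).
\end{equation}
For independent data, \eqref{eq:D} implies \eqref{eq:W} for every weight. For real-valued strongly mixing sequences, \cite{PU97} treat very general weights, at rates which are in particular summable. We know of no earlier characterization of the admissible weights at any rate.

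This note gives one for every $a>0$. For $I=[s-h,s+h)$, let
\[
e_I=\frac{\ind_{[s-h,s)}-\ind_{[s,s+h)}}{\sqrt{2h}},\quad
\Delta(s,h)=\int_{s-h}^sw-\int_s^{s+h}w,\quad
\hat w_I=\int we_I=\frac{\Delta(s,h)}{\sqrt{2h}} .
\]
The sequence $\hat w=(\hat w_I)$, with $I$ running through the dyadic subintervals of $[0,1)$, consists of the Haar coefficients of $w$. Put
\[
N_a(t)=\int_0^2\!\!\int_\R\ind(|\Delta(s,h)|>t)\,\frac{ds\,dh}{h^{2+a}},\qquad t>0.
\]
We prove that
\begin{equation}\label{eq:main}
w\text{ is $a$-admissible}\iff
\begin{cases}
\hat w\in\ell^1,& a\ge1/2,\\
N_a(t)=o(t^{-2a})\text{ as }t\searrow0,& 0<a<1/2.
\end{cases}
\end{equation}
Thus the set of admissible weights stops growing at $a=1/2$. Some weights which are H\"older continuous of order $1/2$ are not admissible at any rate, while $w(s)=s$ is admissible exactly for $a>1/3$. We also find the exact exponent at which \eqref{eq:D} implies convergence of $\Bb_n$ in $L^p$, namely $p/(p+2)$. The case $p=2$ is the one needed for the self-normalized mean of \cite{Sha10}.

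The sufficient conditions rest on a tail inequality, derived from B\"ucher's argument, whose remainder is a single mixing coefficient rather than $\ip{n/\ell}\alpha_\ell$. The necessary conditions come from two examples. The first superposes independent sparse layers, a device familiar from \cite{Her83}, and uses a class built for the purpose. The second sorts an independent sample within random batches. Its partial sums make tent-shaped excursions, as do those of \cite{GV14}. For orthants alone, the second line of \eqref{eq:main} remains exact, but we do not determine the admissible weights for $a\ge1/2$.

\section{Main results}

The first two theorems together prove \eqref{eq:main}.

\begin{theorem}\label{th:fast}
Let $w$ be a weight.
\begin{enumerate}
\item[(i)] If $0<a\le1/2$ and $\hat w\in\ell^{2a}$, then $w$ is $a$-admissible.
\item[(ii)] Let $\hat w\notin\ell^1$, and let $\lambda_1,\lambda_2,\dots$ be any positive numbers. There are a stationary Markov chain with $\rho_n\le\lambda_n$ for all $n\ge1$ and a countable, uniformly bounded class $\Fc$ such that \eqref{eq:D} holds, but $\|\Db_n^w\|\to\infty$ almost surely. Moreover, \eqref{eq:D} also holds for independent observations with the same marginal law.
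\end{enumerate}
\end{theorem}

If $\sum\lambda_n<\infty$, the process $\Bb_n$ in (ii) even converges in the supremum norm, by Theorem~2 of \cite{DKMW}.

\begin{theorem}\label{th:slow}
\begin{enumerate}
\item[(i)] Let $0<a<1/2$. Suppose that $\alpha_n=O(n^{-a})$, that $N_a(t)=O(t^{-2a})$ as $t\searrow0$, and that at least one of these holds with $o$ in place of $O$. Then \eqref{eq:D} implies \eqref{eq:W}.
\item[(ii)] For all $a>0$, $d\ge1$ and $C$, there is a strictly stationary sequence $(\bm U_i)$ with distribution function $C$ and $\beta_n=O(n^{-a})$ whose $d$-dimensional empirical process converges to the same limit as under independence, and which has the following property. For every weight with $N_a(t)\ne o(t^{-2a})$, the variables $\Db_n^w(\bm u^*)$, where $\bm u^*=(1/2,1,\dots,1)$, have no normal limit.
\end{enumerate}
\end{theorem}

For example, let $w$ be H\"older continuous of order $\gamma\in(1/2,1]$ on $[0,1]$. For intervals inside $[0,1]$ we have $\Delta(s,h)=O(h^{1+\gamma})$, so they contribute $O(t^{-(1+a)/(1+\gamma)})$ to $N_a(t)$. Intervals containing $0$ or $1$ contribute $O(t^{-a})$. Hence $\alpha_n=o(n^{-1/(1+2\gamma)})$ suffices. For $w(s)=s$, we have $\Delta(s,h)=-h^2$ inside $[0,1]$, so $N_{1/3}(t)\asymp t^{-2/3}$ and $\beta_n=O(n^{-1/3})$ does not suffice. Finally, the Weierstrass function $\sum_{j\ge0}2^{-j/2}\sin(2^{j+1}\pi s)$ is H\"older continuous of order $1/2$ and satisfies $\sum_{|I|=2^{-k}}\hat w_I=2/\pi$ for every $k$. It therefore falls under Theorem~\ref{th:fast}(ii).

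The critical exponent has a simple description. Let $q(w)=\inf\{q>0:\hat w\in\ell^q\}$, which is at most $2$ by Bessel's inequality.

\begin{corollary}\label{cor}
If $\hat w\in\ell^1$, the infimum of all $a$ for which $w$ is $a$-admissible equals $q(w)/2$. If admissibility is required only for classes consisting of one function, the infimum equals $q(w)/2$ for every weight.
\end{corollary}

The saturation at $a=1/2$ thus does not occur for real-valued sums. For the last result, let $\Bb$ be the Brownian motion in $\ell^\infty(\Fc)$ for which $\Bb(1)$ has the law of $\Db$.

\begin{theorem}\label{th:Lp}
Let $1\le p<\infty$ and $a=p/(p+2)$. If \eqref{eq:D} holds and $\alpha_n=o(n^{-a})$, then
\[
(\Bb_n,\Db_n)\weak(\Bb,\Bb(1))\quad\text{in }L^p([0,1];\ell^\infty(\Fc))\times\ell^\infty(\Fc).
\]
For the sequence of Theorem~\ref{th:slow}(ii), which has $\beta_n=O(n^{-a})$, the process $\Bb_n(\cdot,\bm u^*)$ has no Gaussian limit in $L^p[0,1]$.
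\end{theorem}

We begin the proofs with two preparations. By scaling, assume that $\|Y_i\|\le1$ and $|w|\le1$. The definition of $\Db_n^v$ makes sense for every bounded measurable $v$ of bounded support, and $\|\Db_n^v\|\le\sqrt n\|v\|_1$. For an interval $J\subset\R$ of length $\mu$, let $S(J)=\sum_i|J\cap(i-1,i]|\,Y_i$, so that $\Db_n^{\ind_J}=n^{-1/2}S(nJ)$. Suppose that \eqref{eq:D} holds, that $0<a<1$ and that $\limsup n^a\alpha_n<A<\infty$. By Lemma~\ref{lem:tail} below, there is a constant $K$, depending on the sequence, the class and $A$, such that
\begin{equation}\label{eq:tail}
\Prob(\|S(J)\|>x)\le\{\min(1,K\mu/x^2)+133Ax^{-a}\}\,\ind(x<\mu)
\end{equation}
for all $J$ and $x>0$. Integration shows that $\E\|S(J)\|^{2a}$ is bounded by a constant times $\mu^a$. Consequently,
\begin{equation}\label{eq:mom}
\sup_{n,I}\E\|\Db_n^{e_I}\|^{2a}<\infty .
\end{equation}

The second preparation is a reduction to step functions. Let $J_1,\dots,J_l$ be disjoint bounded intervals. At a cost of $O(n^{-1/4})$, the processes $n^{-1/2}S(nJ_j)$ may be replaced by normalized sums over integer blocks at least $n^{1/4}$ apart. By \eqref{eq:D} and stationarity, these converge individually to $|J_j|^{1/2}\Db$, and so they are jointly asymptotically tight. Their finite-dimensional characteristic functions factorize up to $O(\alpha_{\ip{n^{1/4}}})$. Hence they converge jointly to independent limits, and $\Db_n^v\weak\|v\|_2\Db$ for every step function $v$.

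By a \emph{grid} we mean the family of intervals obtained by repeated bisection of an interval $I_0\supset[0,1)$. Generation $k$ consists of those of length $2^{-k}|I_0|$, and the \emph{standard} grid has $I_0=[0,1)$. Let $v_k$ be the step function obtained by averaging $w$ over the intervals of generation $k$. Then $w-v_k=\sum\hat w_Ie_I$ in $L^2$, the sum extending over generations $k,k+1,\dots$, and $\Db_n^{w-v_k}$ has the corresponding expansion. Testing against bounded Lipschitz functions \citep[Section~1.12]{VW}, we see that \eqref{eq:W} follows from
\begin{equation}\label{eq:red}
\lim_{k\to\infty}\limsup_{n\to\infty}\E\min(1,\|\Db_n^{w-v_k}\|)=0 .
\end{equation}
The same is true along any subsequence.

For independent data, \eqref{eq:red} holds for every weight. Indeed, a sum of any $m$ distinct $Y_i$ then has expected norm $O(\sqrt m)$, and a decomposition of $(v_{n,i})$ into level sets gives $\E\|\Db_n^v\|=O(\|v\|_\infty^{1/2}\|v\|_1^{1/2})$.

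\begin{proof}[Proof of Theorem~\ref{th:fast}]
(i) Use the standard grid. The function $x^{2a}$ is subadditive and dominates $\min(1,x)$. By \eqref{eq:mom}, the expectation in \eqref{eq:red} is at most a constant times $\sum_{|I|\le2^{-k}}|\hat w_I|^{2a}$, which tends to zero.

(ii) We first construct patterns which have small sums over intervals but correlate with $w$. Let $G_k=\sum_{|I|>2^{-k}}\sgn(\hat w_I)e_I$ in the standard grid. As in \cite{Cie60}, every interval $J$ satisfies
\[
\Big|\int_JG_k\Big|\le\sum_{j\ge0}\min(2^{j/2}|J|,2^{-j/2})\le7|J|^{1/2}.
\]
Hence the numbers $g_{n,i}=\frac17\sqrt n\int_{(i-1)/n}^{i/n}G_k$ satisfy
\begin{equation}\label{eq:pattern}
|g_{n,i+1}+\dots+g_{n,j}|\le\sqrt{j-i},\qquad0\le i<j\le n.
\end{equation}
For fixed $k$, the sequence $b_n=n^{-1/2}\sum_{i=1}^nw_{n,i}g_{n,i}$ converges to $\frac17\sum_{|I|>2^{-k}}|\hat w_I|$. Since $\hat w\notin\ell^1$, we can let $k=k_n$ grow so slowly that $b_n\to\infty$. Put $\eps_n=\max(1,b_n)^{-1/2}$. Then $\eps_n\to0$ and $\eps_nb_n\to\infty$.

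Next, we build one layer for each $n\ge2$. Choose $\theta\in(0,1/4]$ with $2\sqrt\theta\le\min_{l\le n}\lambda_l$, and then $L\ge n$ so large that
\begin{equation}\label{eq:L}
e^{-2L}\le\theta,\qquad nL^2e^{-L}\le1,\qquad\ip{e^{3L}}e^{-2L}\theta^{n-1}\ge2n .
\end{equation}
Attach independent letters $+,-,*,0$ to the integers, the first three with probabilities $e^{-2L}/2$, $e^{-2L}/2$ and $\theta$. Set $Z_i=\pm j$ if $1\le j\le n$ and the letters at $i-j+1,\dots,i$ read $\pm,*,\dots,*$. Otherwise, set $Z_i=0$. Since $Z_i$ is a function of $Z_{i-1}$ and the letter at $i$, this is a stationary Markov chain. Layer $n$ consists of $\ip{e^{3L}}$ independent copies of it, and different layers are independent.

Let $X_i$ collect the states at time $i$ of all chains in all layers. Then $(X_i)$ is again a stationary Markov chain. For each chain $Z$ in layer $n$, the class $\Fc$ contains the function given by
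\[
f(X_i)=\eps_n\sgn(Z_i)\,g_{n,|Z_i|},\qquad g_{n,0}=0 .
\]
We have $|f|\le1$ by \eqref{eq:pattern}, and $Pf=0$ by symmetry.

\emph{Mixing.} Consider one chain in layer $n$ and a function $\varphi$ on its state space, normalized by $\varphi(0)=0$. As $\Prob(Z_1\ne0\mid Z_0)\le2\theta\le1/2$, the Cauchy--Schwarz inequality gives
\[
\E\{\E(\varphi(Z_1)\mid Z_0)^2\}\le2\theta\,\E\varphi(Z_1)^2,\qquad
\Var\varphi(Z_1)\ge\tfrac12\E\varphi(Z_1)^2 .
\]
By the Markov property, the maximal correlation of this chain is at most $2\sqrt\theta$ at every lag $l\ge1$. It vanishes for $l\ge n$, so it is at most $\lambda_l$ for all $l$. The maximal correlation of a family of independent sequences is the supremum of the individual ones (the Cs\'aki--Fischer theorem, see \citealp[Theorem~5.1]{Bra05}). Thus $\rho_l\le\lambda_l$.

\emph{Convergence of the empirical process.} Fix $f$ in layer $n$ and a sample size $m\ge1$. Condition on the letters without distinguishing $+$ from $-$. Then $\sum_{i=1}^mf(X_i)$ is a Rademacher sum, with one term for each letter $\pm$ at the positions $2-n,\dots,m$. By \eqref{eq:pattern}, its coefficients are bounded by $\eps_n\sqrt{m\wedge n}$. Let $y=L\sqrt{(m\wedge n)/m}$. Using $\cosh y-1\le y^2e^y/2$ and $(m+n)(m\wedge n)\le2mn$, we obtain
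\[
\log\E\exp\{\pm L\,\Db_m(f)/\eps_n\}\le(m+n)e^{-2L}(\cosh y-1)\le nL^2e^{-L}\le1 .
\]
For independent observations with law $P$, the summands are symmetric, bounded by $\eps_n$ and nonzero with probability at most $2e^{-2L}$. The left-hand side is then at most $2me^{-2L}\{\cosh(L/\sqrt m)-1\}\le1$ as well. In both cases, for every $m$,
\[
\Prob\Big(\max_{f\text{ in layer }n}|\Db_m(f)|>4\eps_n\Big)\le2e^{3L}e^{1-4L}\le2e^{1-n}.
\]
So the supremum of $|\Db_m|$ over the layers $n>n_0$ tends to zero in probability as $n_0\to\infty$, uniformly in $m$. The other layers contain finitely many functions, to which the central limit theorem for bounded, finitely dependent vectors applies. Theorems 1.5.4 and 1.5.6 of \cite{VW} now give \eqref{eq:D}.

\emph{Divergence of the weighted process.} A chain in layer $n$ satisfies $(Z_1,\dots,Z_n)=(1,\dots,n)$ with probability $e^{-2L}\theta^{n-1}/2$. In that case, $\Db_n^w(f)=\eps_nb_n$. By \eqref{eq:L}, the probability that no chain in the layer does so is at most $e^{-n}$. By the Borel--Cantelli lemma, $\|\Db_n^w\|\ge\eps_nb_n$ eventually, almost surely.
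\end{proof}

In the remaining proofs, put $M(t)=t^{2a}N_a(t)$ and $M^*=\limsup_{t\searrow0}M(t)$. The letter $c$ denotes positive constants depending on $a$ only. Note that $|\Delta(s,h)|\le\min(2h,1)$, and that for $h\le2$ we have $\Delta(s,h)=0$ unless $-2<s<3$. Thus $N_a(t)$ is finite, nonincreasing, and zero for $t\ge1$.

\begin{proof}[Proof of Theorem~\ref{th:slow}]
(i) We average over grids, in the manner of \cite{GJ82}. Let $I_0=[-\sigma,\tau-\sigma)$, with $\sigma$ and $\tau$ independent and uniform on $[0,1]$ and $[2,4]$. Write $\E'$ for the expectation over $(\sigma,\tau)$, and $s_I,h_I$ for the midpoint and half-length of $I$. In generation $j$, the half-length $h$ is uniform on $[2^{-j},2^{1-j}]$, with density at most $2/h$. Given $h$, the densities of the midpoints add up to at most $1+1/(2h)\le5/(2h)$. Hence, for measurable $\Phi\ge0$,
\begin{equation}\label{eq:grid}
\E'\sum_I\Phi(s_I,h_I)\le5\int_0^2\!\!\int_\R\Phi(s,h)\,\frac{ds\,dh}{h^2}.
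\end{equation}
For $q>2a$, the bound $|\Delta|\le2h$ gives $|\hat w_I|^q\le h_I^{-a}|\Delta(s_I,h_I)|^{a+q/2}$. Therefore $M^*<\infty$ implies
\begin{equation}\label{eq:lq}
\E'\sum_I|\hat w_I|^q\le5(a+q/2)\int_0^1t^{a+q/2-1}N_a(t)\,dt<\infty .
\end{equation}
This implication holds for every $a>0$. At present, we may take $q=1$.

Let $\psi(y)=\min(y,y^a)$. By \eqref{eq:tail}, for $z>0$,
\[
\E\min(1,z\|S(J)\|)=z\int_0^{1/z}\Prob(\|S(J)\|>x)\,dx\le2z\sqrt{K\mu}+cA\mu^{-a}\psi(z\mu).
\]
Apply this to the two halves of $nI$, with $\mu=nh_I$ and $z=|\Delta(s_I,h_I)|/(h_I\sqrt n)$. Since $\min(1,\cdot)$ is subadditive, every grid satisfies
\begin{equation}\label{eq:rem}
\E\min(1,\|\Db_n^{w-v_k}\|)\le6\sqrt K\sum_{|I|\le2^{-k}|I_0|}|\hat w_I|+cAT_n,
\end{equation}
where $T_n=\sum_I(nh_I)^{-a}\psi(\sqrt n|\Delta(s_I,h_I)|)$. By \eqref{eq:grid},
\[
\E'T_n\le5n^{-a}\int_0^\infty\psi'(y)N_a(y/\sqrt n)\,dy=5\int_0^\infty\psi'(y)y^{-2a}M(y/\sqrt n)\,dy .
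\]
Here $M$ is bounded, and $\psi'(y)y^{-2a}$ is integrable because $0<a<1/2$. Thus $\limsup\E'T_n\le cM^*$.

Now take any subsequence. By Fatou's lemma and \eqref{eq:lq}, there are a grid with $\sum_I|\hat w_I|<\infty$ and a further subsequence along which $\lim T_n\le cM^*$. Neither choice depends on $A$. By \eqref{eq:rem}, the iterated upper limit in \eqref{eq:red} along this subsequence is at most $cAM^*$. This bound tends to zero as $A\searrow\limsup n^a\alpha_n$. So every subsequence has a further subsequence along which \eqref{eq:W} holds, which proves (i).

(ii) Let $(\bm V_i)_{i\in\Z}$ be independent with distribution function $C$. For $j\in\Z$ and $m\ge1$, mark the block $J(j,m)=\{j-m+1,\dots,j+m\}$ with probability $p_m=m^{-2-a}/2$, and give it a fair random sign. All these choices are independent of each other and of $(\bm V_i)$. A marked block is a \emph{batch} if it meets no other marked block of at least the same length. Distinct batches are disjoint. We obtain $(\bm U_i)$ from $(\bm V_i)$ by sorting the vectors within each batch by their first coordinate, upwards or downwards according to the sign. Lemma~\ref{lem:batch} shows that this sequence has the asserted marginal law, mixing rate and limit.

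Call a batch $J(j,m)$ \emph{balanced} if the number of its indices with $V_{i1}\le1/2$ differs from $m$ by at most $\sqrt m$. Let $\xi_i=\ind(U_{i1}\le1/2)-1/2$. In a balanced batch, $\xi_i$ equals $\pm1/2$ on the left half and $\mp1/2$ on the right half, with at most $\sqrt m$ exceptions. The batch therefore contributes
\begin{equation}\label{eq:contr}
\pm\tfrac12\sqrt n\,\Delta(j/n,m/n)
\end{equation}
to $\Db_n^w(\bm u^*)$, according to its sign, up to an error of at most $\sqrt{m/n}$.

Fix $x\ge3$ and let $n$ be large. Let $H$ be the finite set of blocks with $m\le2n$ and $|\Delta(j/n,m/n)|>3x/\sqrt n$. All of them have $m>\sqrt n$. Put $\Lambda=\sum_{J(j,m)\in H}p_m$. By Lemma~\ref{lem:batch}, $H$ contains a balanced batch with probability at least $(1-e^{-\Lambda})/4$. Select the first one in a fixed enumeration; this does not involve the signs. By \eqref{eq:contr}, reversing its sign changes $\Db_n^w(\bm u^*)$ by more than $3x-2\sqrt2>2x$. One of the two signs must give an absolute value larger than $x$, so
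\[
\Prob(|\Db_n^w(\bm u^*)|>x)\ge(1-e^{-\Lambda})/8 .
\]

It remains to bound $\Lambda$. On the cell $[\frac jn,\frac{j+1}n)\times[\frac mn,\frac{m+1}n)$, the function $\Delta$ varies by at most $6/n$. So the cells belonging to $H$ cover the set where $h\le2$ and $|\Delta|>4x/\sqrt n$. The integral of $h^{-2-a}$ over such a cell is at most $2n^ap_m$. Hence
\[
\Lambda\ge\tfrac12n^{-a}N_a(4x/\sqrt n)=\tfrac12(4x)^{-2a}M(4x/\sqrt n).
\]
As $N_a$ is monotone, $\limsup_nM(4x/\sqrt n)=M^*$. We conclude that, for all $x\ge3$,
\[
\limsup_{n\to\infty}\Prob(|\Db_n^w(\bm u^*)|>x)\ge\tfrac18\big[1-\exp\{-\tfrac12(4x)^{-2a}M^*\}\big].
\]
If $M^*\in(0,\infty]$, the right-hand side decays at most polynomially in $x$. By the Portmanteau theorem, this excludes a normal limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Suppose that $w$ is $a$-admissible for classes of one function, and let $q>2a$. Theorem~\ref{th:slow}(ii) gives $M^*=0$. By \eqref{eq:lq}, the coefficients $\hat w_J$ belong to $\ell^q$ for some grid. For $I$ in the standard grid, we have $\hat w_I=\sum_J\hat w_J\int e_Ie_J$, and
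\[
\Big|\int e_Ie_J\Big|\le\min(|I|/|J|,|J|/|I|)^{1/2}.
\]
For fixed $J$, the integral is nonzero for at most three $I$ per generation, and vice versa. Thus the rows and columns of the matrix $(\int e_Ie_J)$ are uniformly bounded in $\ell^{q\wedge1}$. The matrix acts boundedly on $\ell^q$, by subadditivity if $q\le1$ and by Schur's test otherwise. Hence $q(w)\le2a$.

Conversely, let $a>q(w)/2$. If $\hat w\in\ell^1$, apply Theorem~\ref{th:fast}(i) with $a\wedge\frac12$. It remains to treat one function and $q(w)\ge1$. If $a>1$, the covariances are absolutely summable. Then $\E|\Db_n^v|^2=O(\|v\|_2^2)$, and \eqref{eq:red} follows. Otherwise, decreasing $a$ if necessary, we may assume that $q(w)<q<r=2a<2$ for some $q$. Since $|\hat w_I|\le|I|^{1/2}$, Lemma~\ref{lem:vbe} shows that generation $j$ of the standard grid contributes $O(2^{-j(r-q)/(2r)})$ to the $L^r(\Prob)$-norm of $\Db_n^{w-v_k}$, uniformly in $n$. Summing over $j\ge k$ gives \eqref{eq:red}.
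\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:Lp}]
The continuous process $\tilde\Bb_n(s)=n^{-1/2}S([0,ns])$ is within $n^{-1/2}$ of $\Bb_n$. Let $\Bb_n^k(s)=\tilde\Bb_n(2^{-k}\ip{2^ks})$. By the second preparation, $(\Bb_n^k,\Db_n)$ converges to the corresponding discretization of $(\Bb,\Bb(1))$. Let $R_j$ be the $L^p$-norm of $\Bb_n^j-\Bb_n^{j-1}$. Since $\Bb$ is continuous, it is enough to prove that
\begin{equation}\label{eq:R}
\lim_{k\to\infty}\sup_n\sum_{j>k}\E\min(1,R_j)=0 .
\end{equation}
Put $\mu=n2^{-j}$, $x_j=2^{j/p}\sqrt n$ and $y_j=\mu/x_j$, and note that $(x_j^2/\mu)^a=2^j$. We have $R_j^p\le\sum_{|I|=2^{-j}}(\|S(nI)\|/x_j)^p$. Fix $r$ with $2a<r<p\wedge2$. By \eqref{eq:tail} and $\min(1,z)\le z^{r/2}$,
\begin{align*}
\E\min(1,R_j^p)&\le2^jx_j^{-p}\int_0^{x_j\wedge\mu}px^{p-1}\{(K\mu/x^2)^{r/2}+133Ax^{-a}\}\,dx\\
&\le cK^{r/2}2^{-j(r-2a)/(2a)}+cA\min(y_j^{p-2a},y_j^{-a}).
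\end{align*}
Take $p$-th roots and sum over $j>k$. The first terms give a sum that tends to zero as $k\to\infty$. Since $(y_j)$ is geometric with ratio $2^{-1-1/p}$, the second terms give at most $cA^{1/p}$. As $A>0$ is arbitrary, \eqref{eq:R} follows from Jensen's inequality.

For the second assertion, consider a balanced batch $J(j,m)\subset\{1,\dots,n\}$ with $m$ large. Any $\ip{m/2}$ consecutive $\xi_i$ in its left half have a sum of absolute value at least $m/5$. Pairing indices at distance $\ip{m/2}$, we find at least $m/3$ values $k<n$ with $|\xi_1+\dots+\xi_k|\ge m/10$. Hence
\[
\int_0^1|\Bb_n(s,\bm u^*)|^p\,ds\ge30^{-p}m^{p+1}n^{-1-p/2}.
\]
Fix $x\ge1$ and put $m_n=(x^pn^{1+p/2})^{1/(p+1)}$, so that $m_n\to\infty$ and $m_n=o(n)$. Apply Lemma~\ref{lem:batch} to the blocks inside $\{1,\dots,n\}$ with $m_n\le m\le2m_n$. For large $n$, these have $\Lambda\ge cnm_n^{-1-a}=cx^{-2a}$. Therefore
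\[
\liminf_{n\to\infty}\Prob(\|\Bb_n(\cdot,\bm u^*)\|_p\ge x/30)\ge cx^{-2a},\qquad x\ge1 .
\]
By Fernique's theorem, no Gaussian limit has such a tail.
\end{proof}

\section{Auxiliary Lemmas}

Throughout this section, $\|Y_i\|\le1$ and $S_k=Y_1+\dots+Y_k$.

\begin{lemma}[A tail inequality under strong mixing]\label{lem:tail}
Let $x\ge1$ and $1\le m\le n$, and suppose that $\delta=\max_{k\le n}\Prob(\|S_k\|>x)\le1/8$. Then
\begin{equation}\label{eq:ott}
\Prob(\|S_m\|>6x)\le10\,\delta\,m/n+19\,\alpha_{\ip x}.
\end{equation}
Consequently, \eqref{eq:D} and $\limsup n^a\alpha_n<A$, where $0<a<1$, imply \eqref{eq:tail}.
\end{lemma}

\begin{proof}
Let $\ell=\ip x$ and $\eta=\Prob(\|S_m\|>6x)$. We may assume that $m>6x$ and $\alpha_\ell\le1/8$. Let $N\ge1$ be the largest integer with $Nm\le n$ and $N\alpha_\ell\le1/8$.

We first run the argument of \citet[Lemma~3]{Buc15} on the times $m,2m,\dots,Nm$ only. Let $B_j$ be the event that $j$ is the first index with $\|S_{jm}\|>3x$, and let $F_j=\{\|S_n-S_{(jm+\ell-1)\wedge n}\|\le x\}$. By stationarity and mixing,
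\[
(1-\delta)\Prob(B_j)\le\Prob(B_j\cap F_j)+\alpha_\ell .
\]
The events $B_j\cap F_j$ are disjoint and imply $\|S_n\|>x$. Hence
\[
\Prob\Big(\max_{j\le N}\|S_{jm}\|>3x\Big)\le\tfrac87(\delta+N\alpha_\ell).
\]

The event on the left contains each of the events $\{\|S_{jm}-S_{(j-1)m}\|>6x\}$, $j\le N$, which have probability $\eta$. Those with odd $j$ are separated by gaps longer than $\ell$. By induction, the probability that none of them occurs is at most $(1-\eta)^{N/2}+N\alpha_\ell$. Therefore
\[
1-e^{-N\eta/2}\le\tfrac87\delta+\tfrac{15}7N\alpha_\ell<\tfrac12 .
\]
Since $-\log(1-y)\le2y$ on $[0,1/2]$, we get $\eta\le5\delta/N+9\alpha_\ell$. By maximality of $N$, we have $1/N\le\max(2m/n,16\alpha_\ell)$, and \eqref{eq:ott} follows.

Under \eqref{eq:D}, there is $L>0$ with $\sup_k\Prob(\|S_k\|>L\sqrt k)\le1/8$. If $x^2\ge L^2m$, the choice $n=\ip{x^2/L^2}$ gives
\[
\Prob(\|S_m\|>6x)\le3L^2m/x^2+19\alpha_{\ip x},
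\]
and otherwise this bound is trivial. Now $S(J)$ is within distance $2$ of a sum of at most $\mu$ consecutive $Y_i$. So, for all $x$ beyond some $x_0\ge14$,
\[
\Prob(\|S(J)\|>x)\le147L^2\mu/x^2+19\alpha_{\ip{x/7}}\le147L^2\mu/x^2+133Ax^{-a}.
\]
Take $K=\max(147L^2,x_0)$. If $x\le x_0$ and $x<\mu$, then $K\mu/x^2\ge1$. Finally, $\|S(J)\|\le\mu$. This proves \eqref{eq:tail}.
\end{proof}

\begin{lemma}[Sorted batches]\label{lem:batch}
The sequence $(\bm U_i)$ from the proof of Theorem~\ref{th:slow}(ii) is strictly stationary, has distribution function $C$ and satisfies $\beta_n=O(n^{-a})$. Its empirical process differs from that of $(\bm V_i)$ by $O_\Prob(n^{-1/2})$ in the supremum norm. Moreover, there is $m_0$ such that any finite set $H$ of blocks $J(j,m)$ with $m\ge m_0$ contains a balanced batch with probability at least $(1-e^{-\Lambda})/4$, where $\Lambda=\sum_{J(j,m)\in H}p_m$.
\end{lemma}

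\begin{proof}
The construction commutes with shifts, which gives stationarity. Let $Q_i$ be the length of the batch containing $i$, or zero if there is none. Sorting does not change the sum over a complete batch, so
\[
\sup_{\bm u}\Big|\sum_{i=1}^n\{\ind(\bm U_i\le\bm u)-\ind(\bm V_i\le\bm u)\}\Big|\le Q_1+Q_n=O_\Prob(1).
\]
Dividing by $n$ and using bounded convergence, we get $\Prob(\bm U_0\le\bm u)=C(\bm u)$. The assertion on the empirical processes follows from the same display.

Call a block \emph{crossing} if it meets both $\{i\le n/2\}$ and $\{i>n/2\}$. Let $E$ be the event that no marked crossing block has more than $n/4$ elements. Then $\Prob(E^c)\le\sum_{m>n/8}2mp_m=O(n^{-a})$. Repeat the construction after erasing the marks of all crossing blocks. This yields a sequence $(\bm U_i')$ whose parts on the two sides of $n/2$ are independent.

Let $J$ be a marked block containing some $i\le0$ or some $i\ge n$. Suppose that it meets a marked crossing block $J'$ of at least the same length, possibly $J$ itself. Then $J\cup J'$ has more than $n/2$ elements, so $J'$ has more than $n/4$. This is impossible on $E$. On $E$, the erasure therefore does not affect whether $J$ is a batch, and $\bm U_i=\bm U_i'$ for all $i\le0$ and all $i\ge n$. Comparing the joint laws and the two marginal laws in total variation gives $\beta_n\le3\Prob(E^c)$.

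For the last assertion, choose $m_0$ with $\sum_{m\ge m_0}4mp_m\le1/2$, and enumerate $H$. Some member is marked with probability at least $1-e^{-\Lambda}$. Condition on $J(j,m)$ being the first marked member. Every other block is then either unmarked or marked with its original probability. For $m'\ge m$, at most $4m'$ blocks of length $2m'$ meet $J(j,m)$. So $J(j,m)$ is a batch with conditional probability at least $1/2$. Given all marks, such a batch is balanced with probability at least $1/2$, by Chebyshev's inequality.
\end{proof}

The last lemma is of von Bahr--Esseen type. The smoothness argument in its proof is standard; see \cite{DM15} for related inequalities under dependence.

\begin{lemma}\label{lem:vbe}
Let $\Fc$ consist of one function. Suppose that \eqref{eq:D} holds and that $\alpha_n=O(n^{-a})$, where $r=2a\in(1,2)$. Let $I_1,\dots,I_{2^j}$ be generation $j$ of the standard grid, from left to right. There is a constant $K'$ such that, for all $n$, $j$ and real $t_k$,
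\[
\E\Big|\sum_kt_k\Db_n^{e_{I_k}}\Big|^r\le K'\sum_k|t_k|^r .
\]
\end{lemma}

\begin{proof}
The value of $K'$ may change from line to line. Put $\mu=n2^{-j}$, $Z_k=\Db_n^{e_{I_k}}$ and $W_k=\sum_{l\le k}t_lZ_l$, with $t_l=0$ and $Z_l=0$ for $l\le0$. Then $\E Z_k=0$ and $|Z_k|\le\sqrt\mu$, and $\E|Z_k|^r\le K'$ by \eqref{eq:mom}. The function $\phi(x)=\sgn(x)|x|^{r-1}$ satisfies $|\phi(x)-\phi(y)|\le2|x-y|^{r-1}$. Hence $|x+y|^r\le|x|^r+r\phi(x)y+2|y|^r$, and
\begin{equation}\label{eq:vbe}
\E|W_{2^j}|^r\le K'\sum_k|t_k|^r+r\sum_k|t_k|\,|\E\{\phi(W_{k-1})Z_k\}| .
\end{equation}
Write $\phi(W_{k-1})=\sum_{i\ge0}D_{k,i}$, where $D_{k,i}=\phi(W_{k-2^i})-\phi(W_{k-2^{i+1}})$. Let $b_{k,i}$ be the sum of $|t_l|$ over $k-2^{i+1}<l\le k-2^i$. We claim that
\[
|\E(D_{k,i}Z_k)|\le K'2^{-ia}b_{k,i}^{r-1}.
\]
For $i=0$, this follows from H\"older's inequality. For $i\ge1$, the observations entering $D_{k,i}$ precede those entering $Z_k$ by at least $(2^i-1)\mu-1$. The strong mixing coefficient of the two variables is thus at most $K'(2^i\mu)^{-a}$, a bound which is trivial if $2^i\mu<8$. Since $|D_{k,i}|\le2(\sqrt\mu\,b_{k,i})^{r-1}$ and $r/2=a$, the covariance inequality for bounded variables proves the claim.

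Finally, $\sum_kb_{k,i}^r\le2^{ir}\sum_k|t_k|^r$, so H\"older's inequality gives
\[
\sum_k|t_k|\,b_{k,i}^{r-1}\le2^{i(r-1)}\sum_k|t_k|^r .
\]
As $r-1-a=a-1<0$, we may sum over $i$ and insert the result into \eqref{eq:vbe}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bradley(2005)]{Bra05}
Bradley, R.~C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2, 107--144.

\bibitem[B\"ucher(2015)]{Buc15}
B\"ucher, A. (2015). A note on weak convergence of the sequential multivariate empirical process under strong mixing. \emph{J. Theoret. Probab.} 28, 1028--1037. arXiv:1304.5113.

\bibitem[Ciesielski(1960)]{Cie60}
Ciesielski, Z. (1960). On the isomorphisms of the spaces $H_\alpha$ and $m$. \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.} 8, 217--222.

\bibitem[Dedecker et~al.(2026)]{DKMW}
Dedecker, J., M.~Kroll, F.~Merlev\`ede, and M.~Wendler (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

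\bibitem[Dedecker and Merlev\`ede(2015)]{DM15}
Dedecker, J. and F.~Merlev\`ede (2015). Moment bounds for dependent sequences in smooth Banach spaces. \emph{Stochastic Process. Appl.} 125, 3401--3429.

\bibitem[Garnett and Jones(1982)]{GJ82}
Garnett, J.~B. and P.~W. Jones (1982). BMO from dyadic BMO. \emph{Pacific J. Math.} 99, 351--371.

\bibitem[Giraudo and Voln\'y(2014)]{GV14}
Giraudo, D. and D.~Voln\'y (2014). A strictly stationary $\beta$-mixing process satisfying the central limit theorem but not the weak invariance principle. \emph{Stochastic Process. Appl.} 124, 3769--3781.

\bibitem[Herrndorf(1983)]{Her83}
Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. \emph{Ann. Probab.} 11, 809--813.

\bibitem[Peligrad and Utev(1997)]{PU97}
Peligrad, M. and S.~Utev (1997). Central limit theorem for linear processes. \emph{Ann. Probab.} 25, 443--456.

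\bibitem[Scholze and Steland(2024)]{SS24}
Scholze, F.~A. and A.~Steland (2024). On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635.

\bibitem[Shao(2010)]{Sha10}
Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. \emph{J. R. Stat. Soc. Ser. B} 72, 343--366.

\bibitem[van~der Vaart and Wellner(1996)]{VW}
van~der Vaart, A.~W. and J.~A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. New York: Springer.

\bibitem[Volgushev and Shao(2014)]{VS14}
Volgushev, S. and X.~Shao (2014). A general approach to the joint asymptotic analysis of statistics from sub-samples. \emph{Electron. J. Stat.} 8, 390--431.

\end{thebibliography}
\end{document}
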